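# Extrapolation in Finite-Stage Minimax Programs of Bounded Size: PSPACE-Completeness, and a Polynomial Method for Lazy Programs

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Value iteration needs $N$ steps to solve an $N$-stage dynamic program, although the horizon is specified by $\log N$ digits. Hinderer [10] proposed to perform only a few of these steps and then to extrapolate the value function and the policy to stage $N$. His main estimates use just two properties of the operator $U$: it is isotone, and $U(v+c)=Uv+\beta c$ for constants $c$. They therefore hold also for *minimax programs*, in which an opponent influences the transition law. These include stochastic games with perfect information, and robust Markov decision processes with finitely many scenarios for each state-action pair.

How far can extrapolation be carried? We keep the numbers of states and actions bounded, and ask for $V^N$ with accuracy $\varepsilon$ in time polynomial in $\log N$, $\log(1/\varepsilon)$ and the length of the data. One would expect this to be possible. The discounted infinite-stage model can be solved by enumeration, value iteration with $\beta\le1$ never amplifies an error, and its periodic orbits have bounded length. Our results are as follows.

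(i) *The expectation is false, unless* P = PSPACE. For a fixed number of states and actions, with $N$ and $\varepsilon$ in binary, the approximation of $V^N$ is PSPACE-complete (Theorem 4.3). The construction comes from the case $\beta>1$ of "inflation" emphasized in [10]. An arbitrarily slight inflation drives a clock with a long period, and an undiscounted program can imitate it.

(ii) Without any complexity assumption, nearly optimal policies of these programs cannot be composed of a few periodic blocks with short periods (Theorem 4.4).

(iii) *A uniform aperiodicity condition removes the obstacle.* Suppose that the system stays in its current state with probability at least a fixed $\alpha>0$, and that $\beta\le2$. Then restarting the extrapolation $(\log(N/\varepsilon))^{O(1)}$ times solves the problem in polynomial time. Both players have $\varepsilon$-optimal policies with at most that many changes of the decision function (Theorem 5.1). This bound is uniform in the transition law, the rewards and the discount factor. It needs no ergodicity or nondegeneracy assumption.

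The construction behind (i) and (ii) uses both players and an exponentially small $\varepsilon$. The exponent in (iii) depends on $\alpha$ and on the numbers of states and actions, and our proof makes it large.

Section 2 describes the model, and Section 3 reviews earlier work. Section 4 contains the negative results. In Section 5 we describe the method of repeated extrapolation. Its analysis uses auxiliary infinite-stage programs, studied in Section 6, and is completed in Section 7.

## 2. The Mathematical Model

A *minimax program* is a tuple $(S,A,B,q,r,\beta,V^0)$, where:

(i) $S$ is the finite state space, and $A$, $B$ are the finite action spaces of the maximizer and the minimizer. We call $\max(|S|,|A|,|B|)$ the *size*.

(ii) $q(s,a,b,\cdot)$ is the transition law. The program is *$\alpha$-lazy* if $q(s,a,b,s)\ge\alpha$ for all $s,a,b$.

(iii) $r(s,a,b)$ is the reward, $\beta>0$ is the discount factor, and $V^0$ is the terminal reward.

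The value functions are $V^n=U^nV^0$, where

$$(Uv)(s)=\max_{a}\min_{b}\Big[r(s,a,b)+\beta\sum_t q(s,a,b,t)v(t)\Big].\tag{2.1}$$

For $|B|=1$ this is an ordinary dynamic program.

A decision function is a map $S\to A$ for the maximizer, and a map $S\times A\to B$ for the minimizer. A policy is a sequence of $N$ decision functions. Its value is the reward that it guarantees against every policy of the opponent.

All norms are sup-norms. *Accuracy* $\varepsilon\in(0,\frac12]$ means an error of at most

$$\varepsilon\max(1,\beta)^N(\|r\|+\|V^0\|)$$

in every state. A policy is *$\varepsilon$-optimal* if its value approximates $V^N$ with accuracy $\varepsilon$. In statements on computation, all data, including $N$ and $\varepsilon$, are rational numbers written in binary.

## 3. A Short Review of Known Results

(i) The estimates of Porteus [17] and Hinderer [10] enclose $V^N$ in an interval of length $\operatorname{sp}(V^k-V^{k-1})\sum_{\nu=1}^{N-k}\beta^\nu$, where sp denotes the span. If $\beta$ is close to one and some transitions are rare, this need not become small until $k$ is comparable with $N$.

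(ii) By Shapiro's turnpike theorem [19], a discounted dynamic program has an optimal policy that is stationary except for a final segment. The length of this segment is not uniformly bounded; cf. Lewis and Paul [12] and Feinberg and He [8]. Tseng [21] obtained a logarithmic dependence on $N$ under stability assumptions, with a bound that can be exponential in the length of the data. Chatterjee and Ibsen-Jensen [6] bound the memory of $\varepsilon$-optimal policies when all random moves are fair coin tosses. For bounded size, that assumption excludes rare transitions.

(iii) Bounded orbits of a sup-norm nonexpansive map of $\mathbb R^d$ approach periodic orbits whose length is bounded in terms of $d$; cf. Nussbaum [15], and Akian and Gaubert [1] for the convex case. Laziness is the classical device for excluding periodicity (Schweitzer [18]).

(iv) For unbounded size, Balaji et al. [3] proved that the *exact* finite-stage problem is EXPTIME-complete, answering a question of Papadimitriou and Tsitsiklis [16]. In fixed dimension, piecewise linear maps can simulate Turing machines [11]. But these maps expand distances. Scaled down to be nonexpansive, they lose a constant factor at every step, so only $O(\log(1/\varepsilon))$ steps are visible at accuracy $\varepsilon$. Section 4 overcomes this loss.

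(v) We shall use the following consequence of Barrington's theorem [4]; cf. Cai and Furst [5] and Hertrampf et al. [9]. *For every language $\mathcal L$ in PSPACE there are a polynomial $n=n(|w|)$ and permutations $\sigma(w,i)$ of five points, computable in polynomial time, such that $\sigma(w,2^n-1)\cdots\sigma(w,0)$ is a 5-cycle if $w\in\mathcal L$ and the identity otherwise.*

## 4. Programs Which Cannot Be Extrapolated

**A.** An *expression* is built from variables by max, min and rational linear combinations. Its *weight* is defined recursively. A variable has weight 1. A maximum or minimum has the largest weight of its arguments. The combination $ce+c'e'$ has weight $|c|\operatorname{wt}e+|c'|\operatorname{wt}e'$. Expressions are positively homogeneous.

**Lemma 4.1.** *Let the coordinates of $\Phi:\mathbb R^d\to\mathbb R^d$ be expressions of weight at most 1. There is a program with $2d+1$ states, $r=0$ and $\beta=1$, in which $V^0=(z,-z,0)$ implies $V^t=(\Phi^tz,-\Phi^tz,0)$. Its size is bounded in terms of $d$ and the number of operations in $\Phi$.*

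*Proof.* By the distributive laws, each coordinate of $\pm\Phi$ is a maximum of minima of linear forms $\sum c_iz_i$ with $\sum|c_i|\le1$. Realize such a form by moving with probability $|c_i|$ to the state representing $(\operatorname{sgn}c_i)z_i$. With the remaining probability move to the last state, which is absorbing. ∎

The clock is the recursion

$$\zeta_0=0,\qquad \zeta_{t+1}=1-\gamma|\zeta_t|,\tag{4.1}$$

with an inflation factor $\gamma$ slightly larger than one. Table 1 shows its behavior. The next lemma is the classical renormalization of the tent map; cf. [13].

TABLE 1. The clock for $\gamma=1.01$

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\zeta_t$ | 1 | −0.01 | 0.9899 | 0.000201 | 0.9998 | −0.0098 | 0.9901 | −0.000008 |

**Lemma 4.2.** *Let $k\ge1$ and $1<\gamma^{2^k}\le9/8$, and put $a_j=\prod_{i<j}(\gamma^{2^i}-1)$. Then $|\zeta_t|\le a_k$ if $2^k$ divides $t$, and $|\zeta_t|\ge4a_k$ otherwise.*

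*Proof.* For slopes at most 2, the orbit (4.1) stays in $[-1,1]$. Let $\zeta'$ be the orbit for the slope $\gamma^2$. If $\zeta_{2t}=-(\gamma-1)\zeta'_t$, then

$$\zeta_{2t+1}=1-\gamma(\gamma-1)|\zeta'_t|\ge\tfrac12,\qquad \zeta_{2t+2}=-(\gamma-1)\zeta'_{t+1}.$$

So these relations hold for all $t$. Applying them repeatedly gives the first assertion. It also gives $|\zeta_t|\ge a_j/2\ge4a_k$ if $t$ is an odd multiple of $2^j$ with $j<k$. ∎

**B.** The clock will restart a short computation periodically, so that its losses do not accumulate. The results of these computations permute five small numbers, which costs nothing.

**Theorem 4.3.** *There is a constant $d_0$ for which the following promise problem is PSPACE-complete. Given a minimax program of size at most $d_0$ with $r=0$, $\beta=1$ and $\|V^0\|\le1$, a state $s$, and $N,\varepsilon$ in binary such that $|V^N(s)|>\varepsilon$, find the sign of $V^N(s)$.*

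*Proof.* Value iteration rounded to $O(\log(N/\varepsilon))$ digits uses polynomial space. For hardness, take $\mathcal L$, $w$, $n$ and $\sigma$ from Section 3(v). We may assume that $|w|$ is large.

(a) Consider register machines on nonnegative integers, with the constants 0 and 1, addition, truncated subtraction and tests for zero. They simulate Turing machines with polynomial overhead. Indeed, a stack of bits is an integer, and division by two can be done by doubling and comparing.

Fix such a machine which, on input $(w,k,t)$, computes $\sigma(w,\lfloor t/2^k\rfloor)$. It has an output register $m_\sigma$ for each permutation, and it halts with the correct one equal to 1 and the others equal to 0. For $k\le|w|$ and $t<2^{n+k}$, its running time is bounded by a polynomial in $|w|$. Choose the least $k\ge1$ such that $p=2^k$ exceeds this bound, and put

$$N=p2^n+1,\qquad \theta=2^{-(n+k+6)}.$$

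Let $Q\ge N$ be a bound, with polynomially many digits, for all register contents.

Include in the configuration $m$ a register $m_u=1$ and a 0–1 indicator $m_l$ for each line $l$ of the machine. After one step, each coordinate equals $\max_l\min(Qm_l,e_l)$, where $e_l$ has one of the forms

$$0,\quad m_i,\quad m_i+m_j,\quad \max(m_i-m_j,0),\quad \min(m_i,m_u).$$

Thus one step is a map $\Psi$ of weight at most $Q$, with a fixed number of operations. It leaves halted configurations unchanged. The initial configuration is $m^0(1,t)$, where each coordinate of $m^0(u,t)$ is either $t$ or a multiple $cu$ with $0\le c\le Q$.

(b) Take $a_k$ from Lemma 4.2 for $\gamma=1+\theta$, and put

$$\rho=\theta a_k/(2Q),\qquad \rho'=\rho Q^{1-p}/3.$$

Write $[c;e,e']=\max(\min(c,e),\min(-c,e'))$. If $|e|,|e'|\le|c|$, this equals $e$ for $c>0$ and $e'$ for $c<0$.

Our variables are $u,z,x$, the vector $m$, and $y\in\mathbb R^5$. With $c=\theta a_ku-|z|/2$, define $\Phi$ by

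$$\begin{aligned}
u&\mapsto u,\qquad z\mapsto\theta u-(1+\theta)|z|,\qquad x\mapsto x+\theta u,\\
m&\mapsto[c;\ \rho\,m^0(u,x/\theta),\ \Psi(m)/Q],\\
y&\mapsto\big[c;\ \max_\sigma\min\big((2m_\sigma-m_u)/3,\ \sigma y\big),\ y\big].
\end{aligned}\tag{4.2}$$

All weights are at most $1+2\theta$. Start with $u=1$, $z=x=0$ and $y=\rho'(1,-1,-1,-1,-1)$. Start with $m_u=m_{\rm id}=3\rho'$ and all other coordinates of $m$ zero.

(c) At time $t$ we have $z=\theta\zeta_t$ and $x=\theta t$. By Lemma 4.2, $c\ge\rho Q$ if $p$ divides $t$, and $c\le-\rho Q$ otherwise. By induction, the other arguments of the brackets are at most $\rho Q$ in absolute value up to time $N$.

Hence, for $i<2^n$ and $0\le j<p$, the vector $m$ at time $ip+1+j$ is $\rho Q^{-j}$ times the configuration after $j$ steps on input $(w,k,ip)$. At time $(i+1)p$, the number $(2m_\sigma-m_u)/3$ therefore equals $\rho'$ for $\sigma=\sigma(w,i)$ and $-\rho'$ for every other $\sigma$. So $y$ is permuted by $\sigma(w,i)$ in that step, and it is unchanged in all other steps. At time $N$, its first coordinate is $-\rho'$ if $w\in\mathcal L$ and $\rho'$ otherwise.

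Apply Lemma 4.1 to $\Phi/(1+2\theta)$. This multiplies the result by $(1+2\theta)^{-N}>1/8$, so we may take $\varepsilon=\rho'/8$. Since $p$ is polynomial in $|w|$, all data can be written down in polynomial time. The size does not depend on $w$. It remains to choose $\mathcal L$ to be PSPACE-complete. ∎

*Remark.* Since $r=0$, replacing $\beta=1$ by $\beta=1-1/N$ only multiplies $V^N$ by $\beta^N\ge1/4$. The theorem therefore holds also for discounted programs, with $\beta$ part of the input.

**C.** The "good" policies of [10] repeat a finite sequence of decision functions periodically. For minimax programs, even polynomially many such blocks do not suffice.

**Theorem 4.4.** *For every $n$ there are a minimax program, of size bounded independently of $n$, and $N,\varepsilon$ with $\log(N/\varepsilon)$ polynomial in $n$, with the following property. If an $\varepsilon$-optimal policy of the maximizer consists of $K$ consecutive blocks, each of period at most $K$, then $K(K+n)\ge2^n$.*

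*Proof.* Concatenate all binary words of length $n$, and pad the result to length $2^{2n}$. Use the preceding construction, with $\sigma(w,i)$ equal to the identity exactly when the $i$th symbol is zero. Let $N'$ be its horizon.

Add a state $s_1$ in which the maximizer chooses between the forms $\pm(2m_{\rm id}-m_u)/3$. Add a state $s_0$ which moves to $s_1$ with probability $1/N'$ and otherwise stays. Take $N=N'+1$.

From $s_0$, the state $s_1$ is reached with $(i+1)p+1$ stages to go with probability at least $1/(4N')$. A wrong choice there loses at least $\rho'/4$. So for $\varepsilon=\rho'/(20N')$, the decisions at these stages must spell the given word. That word has $2^n$ different factors of length $n$, whereas $K$ blocks of period at most $K$ produce at most $K^2+Kn$. ∎

## 5. Estimates for $V^N$ Which Are Obtained by Repeated Extrapolation

**Theorem 5.1.** *Fix $\alpha>0$ and a bound on the size. There is a constant $C$ such that, for every $\alpha$-lazy minimax program of that size with $\beta\le2$, every $N$ and every $\varepsilon$:*

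(i) *both players have $\varepsilon$-optimal policies which change their decision function at most $C(\log_2(N/\varepsilon))^C$ times;*

(ii) *for rational data, such policies, and $V^N$ with accuracy $\varepsilon$, can be computed in time polynomial in $\log(N/\varepsilon)$ and the length of the data.*

The rest of the paper proves this theorem. Constants implied by $O(\cdot)$ and $\lesssim$ depend only on $\alpha$ and the size.

**A.** If $\beta<1/2$, perform $O(\log(1/\varepsilon))$ steps of value iteration and then repeat the last decision functions. By the contraction property this suffices.

Otherwise put $\rho=N\|r\|+\|V^0\|$, which we may assume positive, and $\kappa=\max(1,\beta)(1+1/N)$. Add three states $+,-,0$. From $s\in S$, move within $S$ according to $\beta q/\kappa$, and move to the state $\operatorname{sgn}r$ with probability $|r|/(\rho\kappa)$. The states $\pm$ stay with probability $1/\kappa$. All remaining probability goes to the absorbing state 0.

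Give the new program no running rewards, no discounting, and the terminal reward $v_0=(V^0/\rho,1,-1,0)$. Its $n$-stage values on $S$, optimal or under given policies, are the original ones divided by $\rho\kappa^n$. It suffices to solve it with absolute error $\varepsilon/(3N)$.

Call its operator $F:\mathbb R^d\to\mathbb R^d$. There is a set $\mathcal P$ of $M=O(1)$ stochastic matrices such that $Fv\in\{Pv:P\in\mathcal P\}$ for every $v$. After replacing $\alpha$ by $\alpha/4$, both $F$ and each $P$ have the form $\alpha I+(1-\alpha)\tilde f$ with $\tilde f$ nonexpansive. We call such maps *lazy*.

In arbitrary normed spaces, the increments of bounded orbits of lazy maps are $O(k^{-1/2})$ [2]. We need a faster rate in finite dimension.

**Lemma 5.2.** *Let $(\zeta_k)$ be an orbit of a lazy map of $\mathbb R^d$, with $\|\zeta_k-\zeta_0\|\le G(1+k/n)$ for all $k$. Then $\|\zeta_{k+1}-\zeta_k\|\lesssim G/k$ for $1\le k\le n$.*

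*Proof.* Put $\mu=\|\zeta_{k+1}-\zeta_k\|$. We may assume $\mu>2G/n$. For $\mu/2<\theta<\mu$, let

$$H_t=\max_{j\ge0}\big(\|\zeta_{t+j}-\zeta_t\|-\theta j\big).$$

Then $G\ge H_0\ge\dots\ge H_k>0$. For $t<k$, choose $j\ge1$ and a signed coordinate attaining $H_{t+1}$. Let $w$ be that signed coordinate of $\zeta_{t+1}-\zeta_t$. The definition of $H_t$ and laziness give, respectively,

$$H_t\ge w-\theta+H_{t+1},\qquad H_{t+1}\le\alpha(w-\theta+H_{t+1})+(1-\alpha)H_t.$$

Hence $\alpha|w-\theta|\le H_t-H_{t+1}$. For fixed $t$, the number $w$ takes at most $2d$ values as $\theta$ varies. So the mean of $H_t-H_{t+1}$ over $\theta$ is $\gtrsim\mu$. Summing over $t$ gives $k\mu\lesssim G$. ∎

**B.** Let $\bar N=2^{j_0}$ be the least power of two with $\bar N\ge N$. For $0\le j\le j_0$ put

$$\delta=\frac{\varepsilon}{20N^2},\qquad \delta_j=\delta\bar N^{-5(j_0-j)},\qquad \lambda=\log_2\frac1{\delta_0}.$$

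Thus $\lambda\lesssim\log^2N+\log(1/\varepsilon)$.

The *method of repeated extrapolation* starts with $[0,\bar N]$. It treats a dyadic interval $[a,a+L]$ of length $L=2^j$, with $v_a$ known, by looking for $P\in\mathcal P$ such that

$$\max_{0\le i<L}\|FP^iv_a-P^{i+1}v_a\|\le\delta_j.\tag{5.1}$$

The search is required to succeed only if some $P$ satisfies (5.1) with $\delta_j/2$.

If it succeeds, the interval is *accepted*. We put $v_{a+i}=P^iv_a$ and round $v_{a+L}$ towards zero to multiples of $\delta_0$. Otherwise the interval is *split*, and its two halves are treated in succession. Intervals of length one are always accepted.

**Proposition 5.3.** *The number of intervals treated is $\lambda^{O(1)}$.*

The proof is given in Section 7.

*Proof of Theorem 5.1.* Lemma 5.2 gives $\|P^k(P-I)\|\le C/k$. Hence $\|P^k(P-I)^i\|\le(2Ci/k)^i$ for $k\ge i$. By Newton's formula,

$$\Big\|P^{k+m}-\sum_{l<i}\binom ml P^k(P-I)^l\Big\|\le\binom mi\Big(\frac{2Ci}k\Big)^i\le2^{-i}\qquad\text{for } m\le\frac{k}{4eC}.$$

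So the sequence $(P^nv_a)_{n\le\bar N}$ is within $\delta_0/16$ of a piecewise polynomial with $O(\lambda)$ pieces of degree $O(\lambda)$. Its coefficients can be computed by repeated squaring with $O(\lambda^2)$ digits.

Along this approximation, the order of the linear forms defining $F$ changes $O(\lambda^2)$ times. Root isolation finds these changes and performs the test (5.1) in polynomial time.

On each accepted interval, use decision functions that are optimal for the approximation. They change $O(\lambda^2)$ times. We have $\|v_{t+1}-Fv_t\|\le2\delta$. The same holds with $4\delta$ when either player is bound to the chosen decision function. Thus $v_N$ and the values of both policies are within $6N\delta\le\varepsilon/(3N)$ of $F^Nv_0$. Now apply Proposition 5.3. ∎

## 6. Estimates Which Use Auxiliary Functions

**A.** Fix $1\le\ell<T$, with $T/\ell$ large, such that no eigenvalue $z$ of any $P\in\mathcal P$ satisfies $1/T<|1-z|<1/\ell$. All time intervals in this section have length at most $T$. We ignore the rounding of their endpoints to integers.

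Let $P$ have the eigenvalues $z_i$. For $\zeta>0$ we have $\|(\zeta+I-P)^{-1}\|\le1/\zeta$. The adjugate is a polynomial in $\zeta$ of degree less than $d$. Its norm is $\lesssim\rho^{-1}\prod_i(\rho+|1-z_i|)$ on $[\rho,2\rho]$, and hence also on the circle $|\zeta|=\rho$. Dividing by the determinant gives

$$\|(\zeta+I-P)^{-1}\|\lesssim1/|\zeta|\qquad\text{for } 2/T\le|\zeta|\le1/(2\ell).$$

The Laurent coefficients of $\zeta^{-1}$, $\zeta^{-2}$ and $\zeta^0$ in this annulus are a spectral projector $E_P$, the matrix $(P-I)E_P$, and a matrix $D$ with $(I-P)D=I-E_P$. By Cauchy's estimates, their norms are $O(1)$, $O(1/T)$ and $O(\ell)$. In particular, $PE_P=e^{B_P}E_P$, where $B_P=\log(I+(P-I)E_P)$ has norm $O(1/T)$.

For $h>0$ the matrix $R=R_P(h)=(I+h(I-P))^{-1}$ is stochastic, and $hR(I-P)=I-R$. Therefore

$$\|R(I-E_P)\|\lesssim\ell/h,\qquad \|(R-I)E_P\|\lesssim h/T.\tag{6.1}$$

Call a function of $t\in\mathbb R$ *slow* if it solves a homogeneous linear differential equation with constant coefficients, of order $O(1)$ and with characteristic roots $O(1/T)$. An example is a *slow $P$-orbit* $x(t)=e^{tB_P}E_Pu$, which satisfies $x(t+1)=Px(t)$.

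A nonzero real slow function $f$ has the following properties on an interval $J$ of length $L$.

(F1) It has $O(1)$ zeros and $O(1)$ monotone pieces.

(F2) $L^k\sup_{3J}|f^{(k)}|\lesssim\sup_J|f|$ for $k=0,1,2$, where $3J$ is the concentric interval of length $3L$.

(F3) There is a set of $O(1)$ points, containing the endpoints, such that at distance $r>0$ from it

$$|f'(t)|\lesssim|f(t)|/r,\qquad |f(t)|\gtrsim(r/L)^{C_0}\sup\nolimits_J|f|,$$

where $C_0=O(1)$.

Properties (F1) and (F2) follow by rescaling to $L=1$, since the normalized solutions form a compact family whose zeros have bounded multiplicity. For (F3), take the zeros of $f$ and the isolated zeros of $f'$. Then $|f|\le|f(t)|$ on an interval of length $r$ adjacent to $t$. Apply (F2) to this interval, once for the first inequality and repeatedly for the second.

**B.** For a curve $x$ in $\mathbb R^d$, write $\nabla x(t)=x(t+1)-x(t)$. For $h>0$ let $g=g(x;t,h)$ be the unique solution of

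$$F(x(t)+g)=x(t+1)+(1+1/h)g.\tag{6.2}$$

This is the optimality equation of an infinite-stage program with discount factor $h/(h+1)$. For continuous $x$, its solution is continuous in $(t,h)$.

The vector $y=x(t)+g$ solves $y+h(y-Fy)=x(t)-h\nabla x(t)$, and it depends nonexpansively on the right-hand side. Thus, for any curve $e$,

$$\|g(x+e;t,h)+e(t)-g(x;t,h)\|\le\|e(t)-h\nabla e(t)\|.\tag{6.3}$$

Choosing $e$ so that $F$ maps $(x+e)(t)$ to $(x+e)(t+1)$, we obtain

$$\|g(x;t,h)\|\le h\|Fx(t)-x(t+1)\|,\qquad \|g(x;t,h')\|\le(2+h'/h)\|g(x;t,h)\|.\tag{6.4}$$

Let $g_P$ be the solution of (6.2) with $P$ in place of $F$. It satisfies (6.3) and (6.4) too. If $x_P$ is any $P$-orbit and $\Delta=x_P-x$, then

$$g_P(x;t,h)=hR\,(Px(t)-x(t+1))=(I-R)\Delta(t)+hR\nabla\Delta(t).\tag{6.5}$$

We always have $g=g_P$ for some $P$, which we call *active*.

Let $x$ be slow and $G>0$. Take those coordinates of the functions $g_P(x;\cdot,h)$ whose absolute value at $t$ is at most $G$, and let $\psi_h(t)$ be the sum of the absolute values of their derivatives. By (F1),

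$$\int_J\psi_h\lesssim G.\tag{6.6}$$

For the sequence $(v_t)$, let $\operatorname{def}J$ be the sum of $\|v_{t+1}-Fv_t\|$ over the steps in $J$. The next lemma adapts the bounded variation argument of Neyman [14].

**Lemma 6.1.** *Let $x$ be slow and $\|g(x;t,h)\|\le G$ on $J=[a,a+L]$, where $L\le h$. Then, on $J$,*

$$\|v_t-x(t)\|\le\|v_a-x(a)\|+O(G)+\operatorname{def}J.$$

*Proof.* The sequence $y_t=x(t)+g(t)$ satisfies $y_{t+1}-Fy_t=\nabla g(t)-g(t)/h$. By (6.6), the norms of these errors have sum $O(G)$. Now use that $F$ is nonexpansive. ∎

**C.** Laziness makes the deviation from a slow curve settle down.

**Lemma 6.2.** *For each $\eta>0$ there is $K=K(\eta)$ with the following property. Let $x$ be slow and $J=[a,a+n]$ with $n\ge K$. Suppose that $\|v_a-x(a)\|\le G$ and that $\|g(x;t,n)\|\le G$ on $J$. Then there are a vector $z=O(G)$, times $t_0,t_1\in J$ and $h\in[n/K,n]$ such that*

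$$\|g(x+z;t_0,h)\|\le\eta G,\qquad \|v_{t_1}-x(t_1)-z\|\le\eta G+\operatorname{def}J.$$

*Proof.* (a) We may assume that $G=1$ and that $v$ is an exact orbit. Put

$$f_t(z)=F(x(t)+z)-x(t+1),\qquad \xi_t=v_t-x(t).$$

Then $\xi_{t+1}=f_t(\xi_t)$, and $\xi_t=O(1)$ by Lemma 6.1.

For $z=O(1)$ and $h\le n$, both $f_t(z)$ and $g(x+z;t,h)$ are $O(1)$ on $J$, by (6.2)–(6.4). Moreover $g_P(x+z;t,h)=g_P(x;t,h)+(R-I)z$. So the speed of $t\mapsto g(x+z;t,h)$ is bounded by a function $\psi_h$ which does not depend on $z$ and has integral $O(1)$. In the same way, the functions $Px(t)-x(t+1)$ give such a bound $\psi_0$ for the speed of $t\mapsto f_t(z)$.

Choose the integer $t_0$ uniformly at random in the first half of $J$, and put $\zeta_k=f_{t_0}^k(\xi_{t_0})$. The lazy map $f_{t_0}$ moves $g(x;t_0,n)$ by at most $1/n$, so $\|\zeta_k\|\lesssim1+k/n$. Lemma 5.2 gives

$$\mu_k:=\|\zeta_{k+1}-\zeta_k\|\lesssim1/k\qquad(1\le k\le n).$$

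We shall show that $e_k=\|\xi_{t_0+k}-\zeta_k\|$ remains small.

(b) We pass from $k$ to $2k\le n/2$ by the method of Crandall and Liggett [7]. Put $m=\lceil(n/k)^{2/3}\rceil$, $h=k/m$ and $z_0=\zeta_k$. For $1\le j\le m$ define

$$\varphi_j(t)=z_{j-1}+g(x+z_{j-1};t,h),\qquad z_j=\varphi_j(t_0).$$

By (6.3) and (6.4), $\|z_j-z_{j-1}\|\le h\mu_k$, so all $z_j$ are $O(1)$.

Put $s=t_0+k$. Let $\nu$ and $\nu_i$ be the integrals of $\psi_h$ over $[t_0,t_0+2k]$ and $[s+i,s+i+1]$. Then $\|\varphi_j(t)-z_j\|\le\nu$ on the first of these intervals. Equation (6.2) says that $f_t(\varphi_j)=\varphi_j+(\varphi_j-z_{j-1})/h$, whence

$$(h+1)(\xi_{t+1}-\varphi_j(t))=h\big(f_t(\xi_t)-f_t(\varphi_j(t))\big)+\xi_{t+1}-z_{j-1}.$$

The numbers $a_{i,j}=\|\xi_{s+i}-\varphi_j(s+i)\|$ therefore satisfy

$$a_{0,j}\le e_k+jh\mu_k+\nu,\qquad a_{i+1,1}\le a_{i,1}+\mu_k+\nu/h+\nu_i,$$

$$a_{i+1,j}\le\frac{ha_{i,j}+a_{i+1,j-1}+\nu}{h+1}+\nu_i\qquad(j\ge2).$$

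Induction, using the concavity of the square root, yields

$$a_{i,j}\le e_k+3\mu_k\sqrt{(i-jh)^2+jh(h+1)}+(2j+i/h)\nu+\sum_{l<i}\nu_l.$$

At $(i,j)=(k,m)$ this bounds $\|\xi_{t_0+2k}-z_m\|$. The same computation with $t$ frozen at $t_0$ bounds $\|\zeta_{2k}-z_m\|$, with $e_k$ and $\nu$ replaced by zero. Hence

$$e_{2k}\le e_k+O(m^{-1/2}+k^{-1/2}+m\nu).$$

(c) The expectation of $\nu$ is $O(k/n)$. So the expected error increases by $O((k/n)^{1/3}+k^{-1/2})$. For $k_0=\lceil n^{1/4}\rceil$ we have directly

$$e_{k_0}\le k_0\int_{t_0}^{t_0+k_0}\psi_0,$$

which has expectation $O(n^{-1/2})$. Double $k_0$ until it reaches a value $k\in[\kappa n/2,\kappa n]$. Then $e_k$ has expectation $O(\kappa^{1/3}+n^{-1/8})$.

For small $\kappa$ and large $K$, some $t_0$ thus has $e_k\le\eta$. Take $t_1=t_0+k$ and $z=\zeta_k$, and let $h$ be a small multiple of $\eta k$. By (6.4), $\|g(x+z;t_0,h)\|\le h\mu_k\le\eta$. ∎

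## 7. The Number of Extrapolations

We use induction on the number of matrices that still compete on an interval. As in Sussmann's bounds for bang-bang controls [20], the differences between the competitors behave almost like polynomials. Here this has to be shown on intervals far longer than the time scale of a single transition.

**A.** The *extrapolation* by $P$ from time $a$ is

$$x_{P,a}(t)=e^{(t-a)B_P}E_Pv_a.$$

A curve $x$ *tracks* an interval $J$ with error $G$ if $\|v_t-x(t)\|\le G$ and $\|g(x;t,|J|)\|\le G$ on $J$.

We may assume that $K(\eta)\ge1/\eta$ is monotone. Let $\eta_0$ be a small and $C$ a large constant. Put $\Lambda_0=CK(\eta_0)$ and, for $1\le k\le M$,

$$\Theta_k=(C\Lambda_{k-1})^k,\qquad \eta_k=\frac1{C\Theta_k},\qquad \Lambda_k=C\max(\Theta_k\Lambda_{k-1},K(\eta_k)).$$

Put $\Lambda=\Lambda_M$ and $h_0=\lceil K(\eta_M)^2\ell\rceil$. In Lemmas 7.1–7.5 the implied constants do not depend on these choices. All intervals now have length at most $T/(\Gamma\lambda)$, where the large constant $\Gamma$ is chosen last.

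A set $\Pi\subset\mathcal P$ with $k\ge1$ elements *governs* an interval $I$ if the following hold for some $\omega>0$.

(G1) $\|x'_{P,a}(t)-x'_{Q,a}(t)\|\le\omega$ for $P,Q\in\Pi$ and $a,t\in I$.

(G2) $\|g_P(x_{Q,a};t,h)\|\ge\Lambda_k\omega h$ for $P\notin\Pi$, $Q\in\Pi$, $a,t\in I$ and $0<h\le|I|$.

(G3) Each $[a,a+h_0]\subset I$ is tracked with error $\omega h_0$ by some $x_{Q,a}$ with $Q\in\Pi$.

(G4) $\operatorname{def}I\le\omega$.

These properties pass to subintervals. The whole set $\mathcal P$ governs every interval, with $\omega$ large. Given $\Pi$, we call an interval *reducible* if a proper subset of $\Pi$ governs it.

Let $J=[a,a+L]$, and let $\Delta$ range over the differences $x_{P,a}-x_{Q,a}$ with $P,Q\in\Pi$. Define

$$X(a)=\max_{P\in\Pi}\|v_a-E_Pv_a\|,\qquad Z(a)=\max_\Delta\|\Delta'(a)\|,$$

$$W(a,L)=L\max_\Delta\sup_J\|\Delta'\|,\qquad Y(a,L)=L^2\max_\Delta\sup_J\|\Delta''\|.$$

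We omit the arguments when they are $(a,L)$.

We shall use the following *continuity principle*. Let $u\ge0$ be continuous on a connected set. Suppose that its values lie in a union of $M$ intervals of the form $[D/2-G,\,2D+G]$, and that $u\le G$ somewhere. Then $u\lesssim G$ everywhere, because its range is connected.

**Lemma 7.1.** *Let $\Pi$ govern $J$, with $L\ge h_0$, and let $x=x_{Q,a}$ be given by (G3). For $h_0\le h\le L$ and $t\in[a,a+h]$, the active matrices of $g(x;t,h)$ belong to $\Pi$. Moreover, $x$ tracks $J$ with error $O(X+W+\operatorname{def}J)$.*

*Proof.* By (6.4), $\|g(x;a,h)\|\le3\omega h$. For $P\in\Pi$, the function $g_P(x;\cdot,h)$ varies by $O(\omega h)$ on $[a,a+h]$, by (6.5) and (G1). By (G2), no other matrix is active as long as $\|g\|<\Lambda_k\omega h$. The continuity principle shows that $\|g\|$ stays $O(\omega h)$ and never reaches this level. For $h=L$, formula (6.5) now gives $\|g\|\lesssim X+W$. Apply Lemma 6.1. ∎

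**B.** A *model* on $J'\subset J$ with error $G$ consists of a slow curve $x$ and slow $P$-orbits $x_P$, $P\in\Pi$, with the following properties. With $D_P=\sup_J\|x_P-x\|$, we have $\min_PD_P\le G$, and for $t\in J'$ and $P\in\Pi$,

$$\|v_t-x(t)\|\le G,\qquad \|g(x;t,L)\|\le G,\qquad D_P\lesssim\|g_P(x;t,L)\|+G.\tag{7.1}$$

**Lemma 7.2.** *Let $\Pi$ satisfy (G1) and (G2) on $J$, and let $\eta\in\{\eta_0,\eta_k\}$. Suppose that $x_{Q,a}$, with $Q\in\Pi$, tracks $[a,a+H]$ with error $G\le\omega H$, where $h_0\le H\le L$. Then there is a model on $[a+H,a+L]$ with error $O(\eta G+W+\operatorname{def}J)$.*

*Proof.* Take $z,t_0,t_1,h$ from Lemma 6.2, applied to $[a,a+H]$. Put $x=x_{Q,a}+z$ and $G'=\eta G+W\lesssim\omega L$.

For $P\in\Pi$, let $x_P$ be the slow $P$-orbit with $x_P(a)=E_Px(a)$, and put $w_P=(E_P-I)x(a)$. The derivative of $x_P-x_{P,a}$ is $O(G/T)$, so that of $x_P-x$ is $O(G'/L)$. Thus $D_P=\|w_P\|+O(G')$. By (6.1) and (6.5),

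$$g_P(x;t,h')=w_P+O\big(G'+\|w_P\|/K(\eta)\big)\qquad(t\in J,\ h\le h'\le L).\tag{7.2}$$

For $P\notin\Pi$ we have $\|g_P(x;t,h')\|\ge\Lambda_k\omega h'/2$, by (G2) and $\|z\|\lesssim K(\eta)\omega h'$.

By (6.4), $\|g(x;t_0,h')\|\lesssim K(\eta)\omega h'$ for $h\le h'\le L$. So the active matrices at these points lie in $\Pi$. Since $\|g(x;t_0,h)\|\le\eta G$, formula (7.2) gives $\min_PD_P\lesssim G'$. The continuity principle in $h'$ gives $\|g(x;t_0,L)\|\lesssim G'$. Applied in $t$, as in Lemma 7.1, it extends this bound to all of $J$.

Lemma 6.1, started at $t_1$, gives the first inequality of (7.1). The last one follows from (7.2). ∎

**Lemma 7.3.** *Let $\Pi$ govern $J$, with $L\ge4h_0$. There is a model on $[a+L/4,a+L]$ with error $O(\lambda(X+Y)+h_0Z+\operatorname{def}J)$, for which $\max_PD_P\gtrsim LZ$.*

*Proof.* Put $e=X+Y$, and take $x_{Q,a}$ from Lemma 7.1. For $P\in\Pi$, put $\Delta_P=x_{P,a}-x_{Q,a}$ and $\sigma_P=\Delta_P'(a)$. Then, for $0\le\tau\le L$,

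$$\Delta_P(a+\tau)=\tau\sigma_P+O(e),\qquad \nabla\Delta_P(a+\tau)=\sigma_P+O(e/L).$$

For $h_0\le\tau\le L$, Lemma 7.1 and (6.5) show that $g(x_{Q,a};a+\tau,\tau)/\tau$ is within $O(e/\tau)$ of the finite set $\{\sigma_P\}$. Let $P^*$ be active at $\tau=L$. By continuity on $[\tau,L]$,

$$g(x_{Q,a};a+\tau,\tau)=\tau\sigma_{P^*}+O(e).$$

Put $x=x_{P^*,a}$ and $x_P=x_{P,a}$. By (6.3), $\|g(x;a+\tau,\tau)\|\lesssim e$. By (6.4), the same holds if the last argument is replaced by any $h\le4\tau$. This gives the second inequality of (7.1).

By Lemma 7.1, $\|v_t-x(t)\|\lesssim e+h_0Z+\operatorname{def}J$ at $t=a+h_0$. Applying Lemma 6.1 successively to the $O(\lambda)$ intervals $[a+2^ih_0,a+2^{i+1}h_0]\cap J$ gives the first inequality.

Finally, put $\sigma=\sigma_P-\sigma_{P^*}$. Then $D_P\le L\|\sigma\|+O(e)$, and (6.5) gives

$$g_P(x;a+\tau,L)=\tau\sigma+(L-\tau)R_P(L)\sigma+O(e).$$

By (6.1), $R_P(L)$ is close to $E_P$. For $\tau\ge L/4$, the matrix $\tau(I-E_P)+LE_P$ has an inverse of norm $O(1/L)$. This gives the third inequality. The bound $LZ\lesssim\max_PD_P$ follows from (F2). ∎

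**C.** A sufficiently accurate model eliminates a competitor.

**Lemma 7.4.** *Let $\Pi$ govern $J$. Suppose that there is a model on $J'=[a+L/4,a+L]$ with error $G>0$, such that*

$$L\operatorname{def}J\le G\lesssim\omega L,\qquad \max_PD_P\ge\Theta_kG.$$

*Then the right half of $J$ is reducible.*

*Proof.* By the pigeonhole principle, there is $G_1\in[G,\Theta_kG]$ for which $\Pi'=\{P:D_P\le G_1\}$ is nonempty and proper, while $D_P\ge C\Lambda_{k-1}G_1$ on $\Pi\setminus\Pi'$.

For $Q\in\Pi'$ and $a'\in J'$, the difference $x_{Q,a'}-x$ is $O(G_1)$ on $J$. By (F2) its derivative is $O(G_1/L)$. Put $\omega'=C_1G_1/L$, where $C_1$ is a large constant chosen before $C$. Then (G1) and (G4) hold for $\Pi'$ and $\omega'$ on $J'$.

For $P\in\Pi\setminus\Pi'$, property (G2) on $J'$ follows from (7.1), (6.3) and (6.4). For $P\notin\Pi$ it is inherited, since $\Lambda_k\omega\ge\Lambda_{k-1}\omega'$.

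To prove (G3), let $I_0$ be an interval of length $h_0$ in the right half of $J$. Define $I_{i+1}$ as the interval of length $2|I_i|$ immediately preceding $I_i$. Stop at the first one of length at least $L/32$. All these intervals lie in $J'$.

By (7.1), (6.3) and (6.4), the last of them is tracked by an extrapolation from $\Pi'$ with error $O(G_1)$. This is at most $\omega'$ times its length.

Suppose that $I_{i+1}$ is tracked in this way with error $\omega'|I_{i+1}|$. Lemma 7.2, applied to $\Pi'$ on $I_{i+1}\cup I_i$, gives a model on $I_i$ with error

$$O\big((\eta_0\omega'+G_1/L)|I_i|\big).$$

The extrapolation by a matrix with least $D_P$ in this model tracks $I_i$ with an error of the same order. This is at most $\omega'|I_i|$ if $\eta_0$ is small and $C_1$ is large. By downward induction, (G3) holds for $I_0$. ∎

**Lemma 7.5.** *Let $\Pi$ govern $J$, with $L\ge\Lambda h_0$. The right half of $J$ is reducible in each of the following cases:*

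(i) $X(a)>\Lambda(W+L\operatorname{def}J)$ *and* $X(a+h_0)\ge X(a)/2$;

(ii) $LZ>\Lambda(\lambda(X+Y)+L\operatorname{def}J)$.

*Proof.* (i) By (G3) and Lemma 7.1, an extrapolation tracks $[a,a+h_0]$ with an error that is both at most $\omega h_0$ and $O(X(a))$. Apply Lemma 7.2 with $\eta_k$, and increase the error by $L\operatorname{def}J$. We obtain a model whose error $G$ satisfies

$$G\lesssim\omega L,\qquad G\lesssim(\eta_k+1/\Lambda)X(a).$$

Since $v_t-E_Pv_t=(I-E_P)(v_t-x_P(t))$, we have $X(a+h_0)\lesssim G+\max_PD_P$. Thus $\max_PD_P\gtrsim X(a)$, and Lemma 7.4 applies.

(ii) Lemma 7.3 gives a model with error $O(LZ/\Lambda)$ and $\max_PD_P\gtrsim LZ$. Since $Z\le\omega$, Lemma 7.4 applies again. ∎

**D.** From now on, implied constants may depend on $\Lambda$, but not on $\Gamma$. We may assume $\bar N\ge\Gamma\lambda$, since otherwise Proposition 5.3 is trivial.

Call an interval *short* if its length is at most $\Lambda h_0$. *Mark* the left endpoint of every split interval neither of whose halves is split. These intervals are disjoint when regarded as half-open, and we count marks accordingly. Every split interval contains one of them, so it suffices to bound the number of marks.

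**Lemma 7.6.** *The marks in an interval governed by $\Pi$ can be covered by $\lambda^{O(1)}$ intervals, each short or reducible.*

*Proof.* The interval is a union of $O(\lambda)$ dyadic intervals. Consider one of them that contains at least two marks. Let $J$, of length $2^j$, be the smallest dyadic interval containing these marks. Both halves of $J$ are split, so

$$|J|\operatorname{def}J\le\bar\delta:=2\bar N^2\delta_{j-2}.$$

Call a time $a$ *calm* if $X(a+h_0)\ge X(a)/2$ or $X(a)\le\delta_0$. Since $X\lesssim1$, a calm time is reached from any time after $O(\lambda)$ steps of length $h_0$. We may assume that $J$ is much longer than $\lambda h_0$. After removing $O(\lambda)$ short intervals, there remains $[a,a+L]$, with $a$ calm and in the left half of $J$.

(a) Suppose $X(a)>\Lambda(W+\bar\delta)$. Then Lemma 7.5(i) applies to the lengths $L,L/2,\dots$. It covers $[a,a+L]$ by $O(\lambda)$ reducible intervals and a short one.

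(b) Otherwise Lemma 7.1 gives

$$\|v_t-x_{P,a}(t)\|\lesssim W+\bar\delta\qquad(P\in\Pi,\ a\le t\le a+L).\tag{7.3}$$

The $P$-orbit starting from the value of $v$ at the midpoint of $J$ then stays within $O(W+\bar\delta)$ of $x_{P,a}$, and hence of $v$. So the left-hand side of (5.1) for the right half of $J$ is $O(W+\bar\delta)$. That half was split, so $W+\bar\delta\gtrsim\delta_{j-1}$. Therefore $W\gtrsim\bar N^3\bar\delta$.

By (7.3), moving the starting time of an extrapolation from $a$ to any $t\in[a,a+L]$ changes its first derivative by $O(W/T)$ and its second derivative by $O(W/T^2)$.

Apply (F3) to all nonzero coordinates of the functions $(x_{P,a}-x_{Q,a})'$, where $P,Q\in\Pi$. Let $\phi(t)$ be the largest of their absolute values, so that $\sup\phi=W/L$. Put $\theta=(L/T)^{1/(2C_0)}$. Set aside $O(1)$ dyadic subintervals of $J$, of length $O(\theta L)$, that cover the $\theta L$-neighborhoods of the exceptional points. On the rest,

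$$\phi\gtrsim(L/T)^{1/2}\,W/L.$$

This is much larger than $W/T$, and it is $\gtrsim\bar N^2\bar\delta$.

Divide the rest into $O(\lambda^2)$ intervals $I$, each of length at most $c/\lambda$ times its distance from the exceptional points. Here $c$ is a small constant. On each $I$, the function $\phi$ is within a factor 2 of a constant $\phi_I$. For $[t,t+L']\subset I$ we obtain

$$Z(t)\gtrsim\phi_I,\qquad W(t,L')\lesssim L'\phi_I,\qquad Y(t,L')\lesssim(c+1/\Gamma)L'\phi_I/\lambda.\tag{7.4}$$

(c) To cover $I$, repeat the following step until the remainder has length $O(\lambda h_0)$. Advance its left endpoint to a calm time $t$, and let $L'$ be the remaining length. Let $c'$ be a small constant.

If $X(t)\le c'L'\phi_I/\lambda$, then (7.4) and Lemma 7.5(ii) show that the right half is reducible. Remove it.

Otherwise Lemma 7.5(i) applies from $t$ to all lengths between $\Lambda h_0$ and a small multiple of $L'/\lambda$. Cover the initial part of the latter length as in (a), and remove it.

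Each step removes a fraction $\gtrsim1/\lambda$ of the remainder. So there are $O(\lambda^2)$ steps, each using $O(\lambda)$ short or reducible intervals.

(d) We have now covered $J$ by $O(\lambda^5)$ short or reducible intervals, together with the $O(1)$ dyadic intervals set aside in (b). Repeat the argument on the latter. In each generation, $\log(T/L)$ grows by a fixed factor greater than one. We use the lemma only with $T\le\bar N$, so there are $O(\log\lambda)$ generations. The total number of intervals is therefore $\lambda^{O(1)}$. ∎

*Proof of Proposition 5.3.* If $|\Pi|=1$, no interval is reducible. So Lemma 7.6 and induction on $|\Pi|$ show that the marks in any interval of length $T/(\Gamma\lambda)$ are covered by $\lambda^{O(1)}$ short intervals. Since $\Lambda h_0\lesssim\ell$, the marks in any interval of length $T$ are covered by $\lambda^{O(1)}$ intervals of length $\ell$. The last statement is trivial if $T/\ell=O(\lambda)$, so it does not require $T/\ell$ to be large.

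Now order the numbers $1$, $\bar N$ and all numbers $1/|1-z|$ between them, where $z$ runs through the eigenvalues of the matrices in $\mathcal P$. There are at most $dM+2$ of these numbers, and any two consecutive ones can serve as $\ell$ and $T$. Descending from $\bar N$ to 1, we find that there are $\lambda^{O(1)}$ marks. Each mark lies in at most $\lambda$ split intervals, and every treated interval except the first is a half of a split interval. ∎
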